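# Counting Shared Pairs: A Short Proof of Asymptotic Normality for the One-Step Boosted Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-step boosted forest adds to a random forest a second forest trained on its residuals. Ghosal and Hooker gave a central limit theorem for its predictions when each of $B$ trees uses $k=o(n)$ of the $n$ observations. The arguments known to us that reach this range of $k$ rest on the Hoeffding decomposition. We give a proof that replaces the decomposition by a count of the pairs of observations shared by two subsamples and one application of the Cauchy–Schwarz inequality. The only limit theorems it quotes are those of Lindeberg and Slutsky. It treats both variants of the boosted forest together, needs no fourth moments, and weakens the requirement $n/B\to0$ to $n/(kB)\to0$.

## 1 Introduction

A random forest [Breiman 2001] grown on subsamples is an average of one function over many subsets of the data, so it can be studied as a U-statistic. Mentch and Hooker (2016) and Wager and Athey (2018) used this to obtain normal limits for its predictions. Ghosal and Hooker (2018), henceforth GH, carried the theory over to the one-step boosted forest. Their main result, Theorem 1 of that paper, allows the subsample size $k$ to grow at any rate $o(n)$.

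The difficulty in such a theorem is to show that the forest is close to a sum of independent terms. When $k=o(\sqrt n)$, two random subsamples rarely overlap and classical estimates suffice. When $k$ is much larger than $\sqrt n$, they typically share many observations. The usual remedy is to expand the tree into orthogonal components of orders $1,\dots,k$ and follow each component through the averaging [Wager and Athey 2018; Peng, Coleman and Mentch 2022].

We show that the expansion is unnecessary. After removing the linear part of the tree, we consider the largest covariance *per shared pair of observations* that two trees can have. The expected number of shared pairs is explicit, so this one number bounds the variance of the remainder. The same count, applied inside a single subsample, shows that the largest value occurs when the two subsamples coincide.

We recall the estimator in §2 and state the theorem in §3. In §4 we compare the argument with earlier ones and give some extensions. Appendix A contains two examples which show how the original statement has to be read. The complete proof is in Appendix B and does not use Appendix A.

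## 2 Defining the Boosted Forest

Let $Z_i=(Y_i,X_i)$, $i\in[n]=\{1,\dots,n\}$, be i.i.d., and write $Z_I=(Z_i)_{i\in I}$. Take $2\le k<n$, $M=\binom nk$ and $1\le B\le M$. A tree trained on $Z_I$, with $|I|=k$, predicts $T(x;Z_I)$ at the point $x$. Here $T$ is any measurable function that is symmetric in its $k$ data arguments. All of $k$, $B$ and $T$ may depend on $n$.

As in GH, stage $j\in\{0,1\}$ selects its subsamples through weights $w_I^{(j)}$ that are independent of the data. Within a stage the weights are i.i.d., equal to $M/B$ with probability $B/M$ and to $0$ otherwise. They have mean $1$ and variance $M/B-1$. The two stages are

$$
\hat F^{(0)}(x)=\frac1M\sum_{|I|=k}w_I^{(0)}T(x;Z_I),\qquad
\hat F^{(1)}(x)=\frac1M\sum_{|I|=k}w_I^{(1)}T(x;\hat Z_I),
\tag{2.1}
$$

where $\hat Z_i=(Y_i-\hat F^{(0)}(X_i),X_i)$. The boosted forest is $\hat F=\hat F^{(0)}+\hat F^{(1)}$, and it comes in two forms.

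- In **Variant I**, $w_I^{(1)}=w_I^{(0)}$ for every $I$.
- In **Variant II**, the two families of weights are independent.

## 3 Analysing the Boosted Forest

We fix the test point $x$ and omit it where possible.

**U-statistics.** For a symmetric function $f$ of $c$ observations and $m\ge c$, write

$$
U_m(f)=\binom mc^{-1}\sum_{I\subseteq[m],\,|I|=c}f(Z_I).
$$

We need one fact about these averages, which we prove as Lemma 1 in §B.1. If a kernel $r$ of order $k$ satisfies $\mathbb E[r\mid Z_1]=0$, then $\mathbb E[U_n(r)^2]\le(k/n)^2\,\mathbb E[r^2]$.

### 3.1 An Assumption on the Residuals

Each fitted residual depends on the entire sample. GH therefore state their theorem for the *noise-free* residuals

$$
\check Z_i=(Y_i-\mu(X_i),X_i),\qquad \mu(\cdot)=\mathbb E\hat F^{(0)}(\cdot),
$$

by the convention announced at the end of their §3.1. Let $\check F^{(1)}$ be the second forest in (2.1) with $\check Z$ in place of $\hat Z$, and put $\check F=\hat F^{(0)}+\check F^{(1)}$. We use only that $\check Z_i$ is a non-random function of $Z_i$, the same for every $i$. GH relate the two kinds of residual by the following assumption.

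**Condition 1.** $\big(\hat F^{(1)}-\check F^{(1)}\big)\big/\sqrt{\operatorname{var}(\hat F^{(1)})}\xrightarrow{p}0$.

### 3.2 Asymptotic Normality

Write $T_I^{(0)}=T(x;Z_I)$ and $T_I^{(1)}=T(x;\check Z_I)$. We assume that both are square integrable and, as in GH, that both have mean zero. Set

$$
h(Z_I)=T_I^{(0)}+T_I^{(1)},\qquad g(z)=\mathbb E\,h(z,Z_2,\dots,Z_k),\qquad \zeta_{1,k}=\mathbb E[g(Z_1)^2],
$$

and

$$
\zeta_{k,k}=
\begin{cases}
\operatorname{var}\big(T_I^{(0)}+T_I^{(1)}\big)&\text{in Variant I},\\[2pt]
\operatorname{var}\big(T_I^{(0)}\big)+\operatorname{var}\big(T_I^{(1)}\big)&\text{in Variant II}.
\end{cases}
\tag{3.1}
$$

These are the quantities estimated by $\hat\zeta_{k,k}$ in Algorithms 1 and 2 of GH. Their variances $V_{same}(x)$ and $V_{ind}(x)$ are then both given by

$$
\sigma_n^2=\frac{k^2}{n}\zeta_{1,k}+\Big(\frac1B-\frac1M\Big)\zeta_{k,k}.
\tag{3.2}
$$

The second assumption is the Lindeberg condition of Mentch and Hooker (2016), for the kernel $h$.

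**Condition 2.** For large $n$ we have $\zeta_{1,k}>0$, and for every $\delta>0$,

$$
\frac1{\zeta_{1,k}}\,\mathbb E\Big[g(Z_1)^2\,\mathbf 1\big\{|g(Z_1)|>\delta\sqrt{n\zeta_{1,k}}\big\}\Big]\to0 .
$$

GH print the threshold as $\delta\zeta_{1,k}$. Their moment assumption keeps $\zeta_{1,k}$ bounded, so the printed condition implies this one.

**Theorem 1.** *In either variant, assume Condition 2 and*

$$
\varepsilon_n:=\frac{\mathbb E[h^2]}{n\,\zeta_{1,k}}+\frac{n\,\zeta_{k,k}}{Bk^2\,\zeta_{1,k}}\to0 .
\tag{3.3}
$$

*Then*

$$
\check F(x)/\sigma_n\xrightarrow{\mathscr D}\mathscr N(0,1).
$$

*If also Condition 1 holds and $\operatorname{var}(\hat F^{(1)})=O(\sigma_n^2)$, then $\hat F(x)/\sigma_n$ has the same limit.*

The first assertion contains Theorem 1 of GH. They assume that $k/n\to0$, that $n/B\to0$ and that $k\zeta_{1,k}/\zeta_{k,k}$ has a nonzero limit. Since $\mathbb E[h^2]\le2\zeta_{k,k}$ in both variants, these assumptions give

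$$
\varepsilon_n\le\frac{\zeta_{k,k}}{k\zeta_{1,k}}\Big(\frac{2k}{n}+\frac{n}{kB}\Big)\to0 .
$$

Their further assumptions that $k\to\infty$ and $\mathbb E T^4\le C$ are not needed, and $n/(kB)\to0$ can replace $n/B\to0$.

Two points of interpretation remain. First, one might read $\zeta_{k,k}$ in GH's hypothesis as $\mathbb E[h^2]$ in Variant II as well. Their assumptions then still imply (3.3) in either of two cases:

- the two trees $T_I^{(0)},T_I^{(1)}$ are nonnegatively correlated, since then $\zeta_{k,k}\le\mathbb E[h^2]$;
- $\liminf k^2\zeta_{1,k}>0$, since then the moment bound makes the second term of $\varepsilon_n$ of order $n/B$.

Without some such proviso that reading is false (§A.1). Second, the passage from $\check F$ to $\hat F$ does not follow from Condition 1 alone (§A.2), which is why the last assertion includes a variance bound.

## 4 Further Discussions

### 4.1 Comparison with Prior Proofs

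GH begin by showing that the random weights have a negligible effect. We keep that step, and our calculation for $\Delta$ in §B.2 is theirs. For the complete U-statistic that remains they invoke Theorem 1(i) of Mentch and Hooker (2016), which is stated for $k=o(\sqrt n)$. They indicate that its proof can be adapted, and refer to the work of Peng, Coleman and Mentch.

The adaptation needs a sharper estimate than the classical one. For a kernel with $\mathbb E[r\mid Z_1]=0$, the inequalities of Hoeffding (1948) lead to

$$
\mathbb E[U_n(r)^2]\le\frac{k(k-1)^2}{n(n-k+1)}\,\mathbb E[r^2]
$$

[Chen, Goldstein and Shao 2011, Chapter 10]. This is too large by a factor of order $k$. The restriction $k=o(\sqrt n)$ also appears in DiCiccio and Romano (2022). Peng, Coleman and Mentch (2022, §2) attribute it to reliance on the Hájek projection. They remove it by means of the full orthogonal decomposition [Hoeffding 1961; Efron and Stein 1981], which is also the tool used by Wager and Athey (2018) and Minsker (2024).

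The inequality in our Lemma 1 is therefore known. Peng, Coleman and Mentch obtain it with the constant $k^2/n^2$. The exact constant is the case $d=2$ of Theorem 1 of Nikoo, Zhang and Leung (2026), the closest work to ours. They derive it from the variance formulae of the decomposition. They also use the moment identity behind our pair count, for the separate purpose of comparing their constant with Hoeffding's.

That derivation is brief once the decomposition is available. In full, however, it has four steps:

1. Define $k$ canonical kernels, by recursion or by inclusion–exclusion.
2. Prove that they are completely degenerate, and hence orthogonal.
3. Expand both the kernel and the U-statistic in them, counting multiplicities.
4. Compare the two resulting variance series term by term.

None of these steps occurs in §B.1. We start from the elementary observation, due to Hoeffding (1948), that the covariance of two kernel evaluations depends only on the size of their overlap. One displayed estimate, used twice, then finishes the argument. Bounding a finite maximum by a multiple of its own square root is a familiar device in analysis, for instance in $TT^*$ arguments. Our contribution is its use here, which we have not seen elsewhere.

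### 4.2 Extensions: Other Ensembles

The selection of subsamples enters the proof only through the mean square of $\Delta=\check F-U_n(h)$. Suppose that each stage uses exactly $B$ independent uniform subsamples, as in GH's algorithms. Given the data, $\check F$ is then an average of $B$ i.i.d. terms with mean $U_n(h)$. Hence $\mathbb E[\Delta^2]\le\zeta_{k,k}/B$, and Theorem 1 is unchanged.

Further boosting steps on noise-free residuals need no new argument. Let $h$ be the sum of the trees of all stages. Group together the stages that share their weights, with different groups independent. Let $\zeta_{k,k}$ be the sum, over groups, of the variance of the group's summed trees. The proof of the first assertion of Theorem 1 then applies as written.

Finally, counting shared $d$-element sets in place of shared pairs in §B.1 gives

$$
\mathbb E[U_n(r)^2]\le\binom kd\binom nd^{-1}\mathbb E[r^2]
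\qquad\text{whenever }\ \mathbb E[r\mid Z_1,\dots,Z_{d-1}]=0 .
$$

This is the upper bound of Nikoo, Zhang and Leung (2026) for every $d\le k$.

## 5 Conclusion

Asymptotic normality of the one-step boosted forest, over the whole range $k=o(n)$, follows from its linear projection and a count of shared pairs. The argument uses only symmetry and second moments. It does not decide which tree-growing rules satisfy Condition 1 or the variance ratio assumption. As in GH, these remain hypotheses.

## References

- Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.
- Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.
- DiCiccio, C. and Romano, J. (2022). CLT for U-statistics with growing dimension. *Statistica Sinica* 32, 323–344.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.
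- Ghosal, I. and Hooker, G. (2018). Boosting random forests to reduce bias; one-step boosted forest and its variance estimate. arXiv:1803.08000.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.
- Hoeffding, W. (1961). The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.
- Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *Journal of Machine Learning Research* 17(26), 1–41.
- Minsker, S. (2024). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Mathematical Statistics and Learning* 7, 1–39.
- Nikoo, K., Zhang, L. and Leung, D. (2026). Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.
- Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electronic Journal of Statistics* 16, 232–292.
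- van der Vaart, A. W. (2000). *Asymptotic Statistics*. Cambridge University Press.
- Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association* 113, 1228–1242.

## Appendix A: Exploring the Conditions

In both examples the two stages nearly cancel. The base learners are artificial, but GH's hypotheses place no restriction on how a tree is built.

Let $Y_i=1$, let the $X_i$ be independent uniform signs, and take the test point $x=0$. Put $k=\lfloor\sqrt n\rfloor$, $B=n^2$ and $\eta=2^{-k}$, with $n$ large enough that $M\ge2B$. Writing $\bar x,\bar y$ for subsample means, let $T(x';\cdot)=\bar y$ for $x'\ne0$, and let

$$
T(0;\cdot)=\eta\bar x+\operatorname{sgn}\big(\bar y-\tfrac12\big)\,u(x_1,\dots,x_k)+\kappa\,\mathbf 1\{\bar y\notin\{0,1\}\}.
$$

Here $0\le\kappa\le1$, and $u$ is symmetric and odd with $|u|\le1$.

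The noise-free residuals vanish, so

$$
T_I^{(0)}=\eta\bar X_I+u(X_I),\qquad T_I^{(1)}=\eta\bar X_I-u(X_I).
$$

These trees are bounded and centred, and $k\zeta_{1,k}=\mathbb E[h^2]=4\eta^2/k$. Condition 2 holds because $|g(Z_1)|=\sqrt{\zeta_{1,k}}$. The fitted residuals all equal $1-N/B$, where $N\sim\operatorname{Bin}(M,B/M)$ is the number of first-stage trees. With probability tending to one, $N>B/2$ and $N\ne B$.

### A.1 The variance ratio in Variant II

Take Variant II with $\kappa=0$ and $u=x_1\mathbf 1\{x_1=\dots=x_k\}$. Condition 1 holds, since $\hat F^{(1)}=\check F^{(1)}$ when $N>B/2$. So every hypothesis of GH is met if $\zeta_{k,k}$ in their ratio is read as $\mathbb E[h^2]$.

However, $\mathbb E|u|=\mathbb E[u^2]=2\eta$. This gives $\mathbb E|\check F|\le6\eta$, while (3.1) and (3.2) give $\sigma_n^2\ge2\eta/n^2$. Since $n\sqrt\eta\to0$, we get $\check F/\sigma_n\xrightarrow{p}0$, and the conclusion fails.

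### A.2 Fitted residuals

Take Variant I with $\kappa=\sqrt\eta$ and $u=\bar x$. The first assertion of Theorem 1 applies, with $\sigma_n=O(\eta)$. With probability tending to one,

$$
\hat F-\check F=\hat F^{(1)}-\check F^{(1)}=\sqrt\eta\,N/B .
$$

Also $\check F^{(1)}=(\eta-1)\bar X_{[n]}+O_p(1/n)$. Hence $\sqrt n\,\hat F^{(1)}$ is asymptotically standard normal, and $\liminf n\operatorname{var}(\hat F^{(1)})\ge1$ by Fatou's lemma.

Condition 1 therefore holds, yet $\hat F/\sigma_n\to\infty$ in probability. Recentring does not help, because $\sqrt\eta\,N/B$ fluctuates on the scale $\sqrt\eta/n$, which is much larger than $\sigma_n$.

## Appendix B: Proofs

### B.1 U-statistics and shared pairs

**Lemma 1.** *Let $2\le k\le n$, and let $r=r(Z_1,\dots,Z_k)$ be symmetric and square integrable, with $\mathbb E[r\mid Z_1]=0$. Then*

$$
\mathbb E[U_n(r)^2]\le\frac{k(k-1)}{n(n-1)}\,\mathbb E[r^2].
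$$

*Proof.* For $0\le c\le k$ let $r_c(Z_{[c]})=\mathbb E[r\mid Z_{[c]}]$ and $a_c=\mathbb E[r_c^2]$. Put

$$
\lambda=\max_{2\le c\le k}\ a_c\Big/\binom c2 .
$$

Since $a_0=a_1=0$, we have $a_c\le\lambda\binom c2$ for all $0\le c\le k$.

Let $2\le c\le k\le m\le n$, and let $I,J$ be $c$-element subsets of $[m]$. Given $Z_{I\cap J}$, the variables $r_c(Z_I)$ and $r_c(Z_J)$ are independent with common mean $r_{|I\cap J|}(Z_{I\cap J})$. Their product therefore has expectation $a_{|I\cap J|}$.

Now choose $I$ and $J$ independently and uniformly. Each of the $\binom c2$ pairs in $I$ lies in $J$ with probability $\binom c2/\binom m2$, so

$$
\mathbb E[U_m(r_c)^2]=\mathbb E\,a_{|I\cap J|}\le\lambda\,\mathbb E\binom{|I\cap J|}{2}=\lambda\binom c2^2\Big/\binom m2 .
\tag{B.1}
$$

Take $c$ at which the maximum $\lambda$ is attained. Conditioning on $Z_I$ gives $\mathbb E[r\,r_c(Z_I)]=a_c$ for every $c$-element set $I\subseteq[k]$. By Cauchy–Schwarz and (B.1) with $m=k$,

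$$
\lambda^2\binom c2^2=a_c^2=\big(\mathbb E[r\,U_k(r_c)]\big)^2\le\mathbb E[r^2]\cdot\lambda\binom c2^2\Big/\binom k2 .
$$

Thus $\lambda\le\mathbb E[r^2]/\binom k2$. Substituting this into (B.1) with $c=k$ and $m=n$ proves the lemma. ∎

### B.2 Asymptotic Normality of the Boosted Forest

We use Lindeberg's theorem in the following form [van der Vaart 2000, Proposition 2.27]. For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be i.i.d. with mean $0$ and variance $1$. If $\mathbb E[\xi_{n1}^2\mathbf 1\{|\xi_{n1}|>\delta\sqrt n\}]\to0$ for every $\delta>0$, then $n^{-1/2}\sum_i\xi_{ni}\xrightarrow{\mathscr D}\mathscr N(0,1)$.

*Proof of Theorem 1.* Let $r(Z_I)=h(Z_I)-\sum_{i\in I}g(Z_i)$. Each observation belongs to a fraction $k/n$ of the subsamples, so

$$
\check F=L+U_n(r)+\Delta,
$$

where

$$
L=\frac kn\sum_{i=1}^ng(Z_i),\qquad
\Delta=\frac1M\sum_{|I|=k}\ \sum_{j}\big(w_I^{(j)}-1\big)T_I^{(j)} .
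$$

Put $s_n^2=k^2\zeta_{1,k}/n$. By Condition 2, Lindeberg's theorem applies to $\xi_{ni}=g(Z_i)/\sqrt{\zeta_{1,k}}$ and gives $L/s_n\xrightarrow{\mathscr D}\mathscr N(0,1)$.

Since $\mathbb E\,g(Z_1)=0$, we have $\mathbb E[r\mid Z_1]=0$. By symmetry $r$ is orthogonal to every $g(Z_i)$, so $\mathbb E[r^2]\le\mathbb E[h^2]$. Lemma 1 gives

$$
\mathbb E[U_n(r)^2]\le\frac{k^2}{n^2}\,\mathbb E[h^2].
\tag{B.2}
$$

Given the data, the terms of $\Delta$ belonging to different sets $I$ are independent and centred. In either variant each term has unconditional second moment $(M/B-1)\zeta_{k,k}$. Hence

$$
\mathbb E[\Delta^2]=\Big(\frac1B-\frac1M\Big)\zeta_{k,k}=\sigma_n^2-s_n^2\le\frac{\zeta_{k,k}}B .
\tag{B.3}
$$

The right-hand sides of (B.2) and (B.3) add up to $\varepsilon_ns_n^2$. Therefore $(U_n(r)+\Delta)/s_n\to0$ in mean square, and $\sigma_n/s_n\to1$. Slutsky's theorem gives $\check F/\sigma_n\xrightarrow{\mathscr D}\mathscr N(0,1)$.

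Under the additional assumptions, $\hat F-\check F=\hat F^{(1)}-\check F^{(1)}=o_p(\sigma_n)$, so $\hat F/\sigma_n$ has the same limit. ∎
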